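# DIMENSION LIMITS OF THE RANK LIKELIHOOD POSTERIOR FOR INPUT MODELS WITH FACTOR STRUCTURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian copula factor models fitted by the extended rank likelihood are meant for simulation inputs with many dependent components. Their consistency theory, however, fixes the dimension $d$ while the sample size $m$ grows. We let $d$ grow at most polynomially in $m$, assuming continuous marginals, bounded loadings, and a fixed, correctly specified number of pervasive factors. Under regular i.i.d. loading priors, the root mean square error of the posterior correlations is at most $m^{-1/2}+\min(1,d/m)$ up to logarithms. The second term is attained under an explicit condition of mismatch between prior and loadings. For one factor with loadings bounded away from zero, we identify the matrix on which the posterior concentrates, and we show that the bias disappears if the marginals are known. In the example of Xie, Li, and Sun (2015), fitted with one factor, the posterior correlation tends to 0.1 as $d/m\to\infty$, whatever the true positive correlation. Rescaling each draw restores the rate $m^{-1/2}$ up to logarithms.

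## 1 INTRODUCTION

A simulation of a large system may need a joint input distribution with as many components as there are real-world observations. Describing the dependence by a few common factors is then attractive, since the number of dependence parameters grows only linearly with the dimension. Any systematic error in the strength of those factors passes directly into the estimate of system performance.

Xie, Li, and Sun (2015) draw the correlation matrix of a Gaussian copula factor model from its posterior under the extended rank likelihood. They attach the empirical marginals and simulate, which yields a credible interval (CrI) for the mean response. They prove that the input model is consistent and that the CrI shrinks to the true mean. Both theorems fix $d$, although the method is motivated by large $d$ and their experiments reach $d=m$. We ask how large $d$ can be.

The extended rank likelihood is due to Hoff (2007). Murray et al. (2013) introduced the factor version and proved posterior consistency for fixed $d$. The information bounds of Hoff, Niu, and Wellner (2014) and Segers, van den Akker, and Werker (2014) also fix $d$. Recent theory for this likelihood treats regression (Hoff and Basu 2026) and deep latent copulas (Feldman and Gu 2026). Point estimators based on pairwise rank correlations remain accurate in high dimension (Liu et al. 2012; Wegkamp and Zhao 2016), but those results do not describe the posterior. We know of no earlier contraction rate for this posterior in growing dimension.

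The closest work is Ma and Liu (2022), who study factor models with observed Gaussian responses. Building on Ghosh and Dunson (2009), they show that many independent loading priors can overwhelm the assumption that the factors have unit variance. When the nonzero loadings per factor outnumber the observations, they prove that the loadings diverge as the prior becomes flat. They expect a magnitude problem for general priors, and they propose orthonormal factors as a remedy. The scale mechanism and the normalization used below come from their work. Here the prior is fixed and proper, and the Gaussian responses are unobserved. The likelihood is an integral over $md$ ordered latent variables, and the main difficulty is to show that nothing other than the scale goes wrong.

We make three contributions, under the conditions of Section 2. First, for $k$ pervasive factors, the ranks determine the posterior loadings up to one $k\times k$ matrix, at the rate $m^{-1/2}$ up to logarithms (Theorem 1). Second, under regular i.i.d. priors that are mismatched to the loadings, this matrix adds an error of order $\min(1,d/m)$, with upper and lower bounds that agree up to logarithms (Theorem 2). Thus the parametric rate is lost near $d=\sqrt m$, and consistency is lost when $d$ is of order $m$. Third, for one factor we locate the posterior and show that the same prior with known marginals has no such error (Theorem 3). The loss is therefore a cost of leaving the marginals out of the dependence stage.

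Section 2 gives the model, and Section 3 proves these results. Section 4 applies them to the CrI, and Section 5 concludes.

## 2 PROBLEM STATEMENT AND PROPOSED APPROACH

Let $\Lambda$ be a $d\times k$ matrix with rows $\lambda_j$, and put $g(\lambda)=\lambda/\sqrt{1+|\lambda|^2}$. Let $\mathbf C(\Lambda)$ be the correlation matrix with off-diagonal entries $g(\lambda_j)^\top g(\lambda_l)$. The true input model $F^c$ has continuous marginals $F_j^c$ and a Gaussian copula with correlation $\mathbf C^c=\mathbf C(\Lambda)$. The $m\times d$ data matrix $X$ can be generated as

$$Z=H\Lambda^\top+E,\qquad z_j=Z_j\big/\sqrt{1+|\lambda_j|^2},\qquad X_{ij}=(F_j^c)^{-1}\big(\Phi(z_{ij})\big),$$

where $H$ ($m\times k$) and $E$ ($m\times d$) have independent standard normal entries. A single subscript on an $m\times d$ matrix denotes a column.

Let $\Pi$ be the law of $(H,\Lambda,E)$ when $\Lambda$ is drawn independently from the prior. A draw $(\tilde H,\tilde\Lambda,\tilde E)$ from the *rank posterior* is a draw from $\Pi$ given that each column of $\tilde H\tilde\Lambda^\top+\tilde E$ is ordered like the same column of $X$. This is the target of the Gibbs sampler in Xie, Li, and Sun (2015), who use $\tilde{\mathbf C}=\mathbf C(\tilde\Lambda)$. The *known-marginal posterior* conditions instead on the standardized columns being equal to $z_1,\dots,z_d$. We study exact draws, and probabilities refer jointly to the data and the draw.

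Throughout, $k$ is fixed, $m,d\to\infty$, and $d\le m^p$ for a fixed $p$. Put $L=\log m$ and $\gamma=d/m$. We use the following conditions.

(C1) The loadings are bounded: $|\lambda_j|\le b$ for all $j$.

(C2) The factors are pervasive: $\Lambda^\top\Lambda\succeq c_0d\,\mathbf I$ for a constant $c_0>0$.

(C3) The prior gives mass at least $e^{-K_0dL}$ to the box $\{\Lambda':\max_{j,h}|\lambda'_{jh}-\lambda_{jh}|\le 1/(md)\}$.

(C4) The prior entries are i.i.d. with a fixed positive, even, continuous density $\pi$. The function $\psi(x)=-x\pi'(x)/\pi(x)$ is continuously differentiable on $(0,\infty)$, with $\psi(0+)=0$, $0<\psi'(x)\le K_0(1+x)$ and $x\psi'(x)\le K_0(1+\psi(x))$.

We extend $\psi$ evenly, with $\psi(0)=0$. Conditions (C1) and (C4) imply (C3). The normal, Laplace, Student and generalized double Pareto (GDP) priors satisfy (C4). The GDP(3,1) prior of Murray et al. (2013), used by Xie, Li, and Sun, has $\pi(x)\propto(1+|x|)^{-4}$ and $\psi(x)=4|x|/(1+|x|)$.

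We measure error by $\mathrm{err}(\mathbf C,\mathbf C')=\|\mathbf C-\mathbf C'\|/d$, where $\|\cdot\|$ is the Frobenius norm. Under (C1) and (C2) this is, up to constants, the relative error reported by Xie, Li, and Sun.

Let $J=\mathbf I-\mathbf 1\mathbf 1^\top/m$. Our approach is to compare $\tilde{\mathbf C}$ with the *rescaled draw* $\mathbf C^*$, defined by

$$\Gamma=\tilde H^\top J\tilde H/m,\qquad \Lambda^*=\tilde\Lambda\,\Gamma^{1/2},\qquad \mathbf C^*=\mathbf C(\Lambda^*).\tag{1}$$

It is computed from quantities that the sampler already produces.

We write $Y=\tilde O(a)$ if $\mathrm P(|Y|>L^Ka)\to0$ for some constant $K$. Such bounds are uniform over column indices. Since $d\le m^p$, uniformity follows from Gaussian or chi-square tails and a union bound wherever it is used. The positive constants $c$ and $K$ may change between lines and do not depend on $m$ or $d$. We put $r=b/\sqrt{1+b^2}<1$.

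## 3 THE POSTERIOR IN GROWING DIMENSION

Section 3.1 collects five lemmas. Section 3.2 shows that the ranks determine $\mathbf C^*$. Section 3.3 finds the effect of the prior on $\Gamma$, and hence on $\tilde{\mathbf C}$.

### 3.1 Preliminary Bounds

The first lemma combines the standard entropy bound for Bayes mixtures (Barron 1998) with the inequality of Talagrand (1996). The latter states that $W_2^2(\nu,\mathrm N(0,\mathbf I))\le2\,\mathrm{KL}(\nu\|\mathrm N(0,\mathbf I))$, where $W_2$ is the quadratic Wasserstein distance.

**Lemma 1** Assume (C1) and (C3). For either posterior, on an enlarged probability space,
$$\tilde H=H'+V_0,\qquad \tilde E=E'+V,\qquad \mathrm E\|V_0\|^2+\mathrm E\|V\|^2\le KdL.$$
Here $H'$ and $E'$ each have i.i.d. standard normal entries, and $E'$ is independent of $(\tilde H,\tilde\Lambda)$.

*Proof:* Let $T$ be the statistic on which we condition. Let $P_T$ and $\Pi_T$ be its laws under the truth and under $\Pi$. The unconditional law $Q$ of the draw has density $(dP_T/d\Pi_T)(T)$ with respect to $\Pi$.

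In both cases $T$ is a function of the standardized columns. If $\mathcal B$ is the box in (C3), data processing and convexity give
$$\mathrm{KL}(Q\|\Pi)=\mathrm{KL}(P_T\|\Pi_T)\le-\log\Pi(\mathcal B)+m\sup_{\Lambda'\in\mathcal B}\mathrm{KL}\big(\mathrm N(0,\mathbf C^c)\,\|\,\mathrm N(0,\mathbf C(\Lambda'))\big).$$
The two matrices are at least $c\mathbf I$ and differ by at most $K/m$ in Frobenius norm. The supremum is therefore at most $K/m^2$, and $\mathrm{KL}(Q\|\Pi)\le KdL$.

By the chain rule, the same bound holds for the relative entropy of $\tilde H$, and for the mean conditional relative entropy of $\tilde E$ given $(\tilde H,\tilde\Lambda)$. Apply Talagrand's inequality to each. □

For $x\in\mathbb R^m$, let $\nu_x$ be the empirical distribution of its entries. Then $\sqrt m\,W_2(\nu_x,\nu_y)\le|x-y|$, with equality when $x$ and $y$ are ordered alike. Define the 1-Lipschitz function $w(x)=\sqrt m\,W_2(\nu_x,\mathrm N(0,1))$. For a subspace $\mathcal U$, put $w(\mathcal U)=\sup\{w(u):u\in\mathcal U,\ |u|=\sqrt m\}$.

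**Lemma 2** Let $a\in[-R,R]^m$ and $\xi\sim\mathrm N_m(0,\mathbf I)$. For large $m$ and all $t>0$, with probability at least $1-e^{-t^2/2}$,
$$\sqrt m\,W_2\big(\nu_{a+\xi},\,\nu_a*\mathrm N(0,1)\big)\le K(R+\sqrt L)^{1/2}+t.$$

*Proof:* Let $\widehat G$ and $G$ be the two distribution functions. The inequality of Peyre (2018), specialized to the line, reads $W_2^2\le4\int(\widehat G-G)^2/G'$.

Since $\Phi(1-\Phi)\le K\Phi'$, we have $\mathrm E(\widehat G-G)^2\le KG'/m$. The integral over $|x|\le R+2\sqrt L$ therefore has mean at most $K(R+\sqrt L)/m$.

With probability at least $1-2/m$, all $|\xi_i|\le2\sqrt L$. Mills' inequality then gives $|\widehat G-G|\le G'$ outside that interval, so the rest of the integral is at most $2/m^2$.

By Markov's inequality, the median of $\sqrt m\,W_2$ is at most $K(R+\sqrt L)^{1/2}$. This quantity is 1-Lipschitz in $\xi$, so Gaussian concentration completes the proof. □

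Let $\mathcal U$ be the column space of $JH$. The singular values of $JH$ are $\sqrt m+\tilde O(1)$, and $\|(\mathbf I-J)H\|=\tilde O(1)$. Apply Lemma 2 with $a=0$ to each $z_j$, and to $Hv$ for $v$ in an $m^{-1}$-net of the unit sphere. This gives

$$w(z_j)=\tilde O(1),\qquad \sup_{|v|=1}w(JHv)=\tilde O(1),\qquad w(\mathcal U)=\tilde O(1).\tag{2}$$

The last two bounds also hold with $H'$ in place of $H$.

The next lemma says that independent normal noise strictly reduces the effect of a bounded, centered perturbation. It is related to the stability estimates for Talagrand's inequality in Barthe and Kolesnikov (2008).

**Lemma 3** Let $Y_0$ be centered normal with variance at most $b^2$. Let $\Theta$ be any random variable with $\mathrm E\Theta=0$, $\mathrm E\Theta^2=\theta^2$ and $|\Theta|\le R$, where $R\ge1$. Let $e\sim\mathrm N(0,1)$ be independent of $(Y_0,\Theta)$, and put $Y=Y_0+e$. Then
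$$W_2\big(\mathrm{law}(Y+\Theta),\mathrm{law}(Y)\big)\le(1-c/R)\,\theta,$$
where $c>0$ depends only on $b$.

*Proof:* Call the distance $W$, so that $W\le\theta$. Let $T(y)=y+\zeta(y)$ be the increasing map that carries the law of $Y$ to that of $Y'=Y+\Theta$. Then $|\zeta|\le R$ and $\mathrm E\zeta(Y)^2=W^2$.

Let $\Psi$ be a primitive of $T$, with convex conjugate $\Psi^*$. For $\varepsilon>0$,
$$(Y+\varepsilon\Theta)Y'\le\Psi(Y+\varepsilon\Theta)+\Psi^*(Y'),\qquad \mathrm E\Psi^*(Y')=\mathrm E[YT(Y)]-\mathrm E\Psi(Y).$$
Taking expectations and rearranging,
$$\frac{\theta^2-W^2}{2}=\mathrm E[YT(Y)]-\mathrm E[YY']\ge\varepsilon\theta^2-\frac{\varepsilon^2\theta^2}{2}-\varepsilon\int_0^1\mathrm E\big[\Theta\,\zeta(Y+t\varepsilon\Theta)\big]dt.$$

The maximal correlation of a normal pair is its absolute correlation (Gebelein 1941). Hence $\mathrm E[\zeta(Y)\mid Y_0]$ has standard deviation at most $r\theta$. Since $\Theta$ is centered and $e$ is independent of $(Y_0,\Theta)$, we get $|\mathrm E\,\Theta\zeta(Y)|\le r\theta^2$.

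The likelihood ratio of $\mathrm N(h,1)$ to $\mathrm N(0,1)$ is within $(e^{h^2}-1)^{1/2}\le2|h|$ of 1 in $L^2$ when $|h|\le1$. Condition on $(Y_0,\Theta)$ and apply the Cauchy–Schwarz inequality twice. For $\varepsilon R\le1$, this bounds the integrand by $(r+2\varepsilon R)\theta^2$.

The choice $\varepsilon=(1-r)/(5R)$ gives $W^2\le\theta^2\big(1-(1-r)^2/(5R)\big)$. □

The following lemma is a uniform form of the cancellation that makes normal scores efficient (Klaassen and Wellner 1997). Put $x_j=Z_j/|Z_j|$.

**Lemma 4** Assume (C1). Uniformly over $j\ne l$ and over all unit vectors $y_j,y_l$ ordered like $Z_j,Z_l$,
$$|y_j^\top y_l-C^c_{jl}|\le|y_j-x_j|^2+|y_l-x_l|^2+\tilde O(m^{-1/2}).$$
Moreover, the projection of $y_j$ onto $\mathcal U$ has length at most $r+\tilde O(m^{-1/2})$.

*Proof:* Let $\xi\sim\mathrm N_m(0,\mathbf I)$ be independent of $Z_j$. List the rows in decreasing order of $Z_j$, and let $S_i$ be the partial sums of $\xi$. If $y^+$ is the positive part of $y_j$, summation by parts gives
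$$|\xi^\top y^+|\le\max_i\frac{|S_i|}{\sqrt i}\,\sum_i\frac{y_i^+}{\sqrt i}\le\sqrt{1+L}\,\max_i\frac{|S_i|}{\sqrt i}.$$
The negative part is handled from the other end. Thus $\sup_{y_j}|\xi^\top y_j|=\tilde O(1)$.

Write $z_l=C^c_{jl}z_j+\sigma\xi$ with such a $\xi$ and $\sigma\le1$. Then $x_l=C^c_{jl}x_j+\sigma\xi/\sqrt m$, up to a vector of length $\tilde O(m^{-1/2})$. Both $x_j$ and $y_j$ are ordered like $Z_j$, and $(y_j-x_j)^\top x_j=-|y_j-x_j|^2/2$. Therefore
$$x_j^\top x_l=C^c_{jl}+\tilde O(m^{-1/2}),\qquad |(y_j-x_j)^\top x_l|\le\tfrac12|y_j-x_j|^2+\tilde O(m^{-1/2}).$$
The same holds with $j$ and $l$ exchanged. Expanding $y_j^\top y_l$ around $x_j^\top x_l$ proves the first claim.

For the second claim, write $H=z_jg(\lambda_j)^\top+\Xi$. The matrix $\Xi$ is independent of $z_j$, and each of its columns has i.i.d. centered normal entries of variance at most 1. Hence $|H^\top y_j|\le r\sqrt m+\tilde O(1)$. The facts preceding (2) turn this into the bound on the projection. □

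**Lemma 5** Assume (C1) and (C2). For large $d$ and any $d\times k$ matrix $\Lambda'$, some orthogonal matrix $O$ satisfies
$$\frac1d\sum_j\min\big(1,|\lambda_j'-O\lambda_j|^2\big)\le K\,\mathrm{err}\big(\mathbf C(\Lambda'),\mathbf C^c\big)^2.$$

*Proof:* Let $G$ and $G'$ have rows $g(\lambda_j)$ and $g(\lambda'_j)$, and let $D=\min_O\|G'-GO^\top\|$. Lemma 5.4 of Tu et al. (2016) states that
$$2(\sqrt2-1)\,\sigma_k(G)^2D^2\le\|G'G'^\top-GG^\top\|^2,$$
where $\sigma_k$ is the $k$th singular value. Here $\sigma_k(G)^2\ge cd$, and the diagonal contributes at most $4D^2$ to the right side. Thus $D^2\le Kd\,\mathrm{err}^2$ for large $d$. Finally, $g$ commutes with $O$, and $g^{-1}$ is Lipschitz on a fixed neighborhood of the ball of radius $r$. □

Two further facts will be used. Since $g$ is 1-Lipschitz and $|g|\le1$,
$$\mathrm{err}\big(\mathbf C(\Lambda'),\mathbf C(\Lambda'')\big)\le2\|\Lambda'-\Lambda''\|/\sqrt d.\tag{3}$$
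Under (C1) and (C2), for $s$ in a compact subset of $(0,\infty)$,
$$\mathrm{err}\big(\mathbf C(\Lambda/s),\mathbf C^c\big)\asymp|s-1|.\tag{4}$$
Indeed, $g(\lambda_j/s)=q_jg(\lambda_j)$ with $q_j^2=(1+|\lambda_j|^2)/(s^2+|\lambda_j|^2)$. The numbers $q_j-1$ share one sign and have order $|s-1|$, while the off-diagonal part of $\mathbf C^c$ has norm of order $d$.

### 3.2 Quantification of What the Ranks Determine

**Theorem 1** Assume (C1) and (C3), and draw from either posterior.

(a) $\mathrm{err}(\mathbf C^*,\mathbf C^c)\xrightarrow{p}0$.

(b) If (C2) also holds, then $\mathrm{err}(\mathbf C^*,\mathbf C^c)=\tilde O(m^{-1/2})$. Moreover, for a random orthogonal matrix $O$,
$$\frac1d\sum_j|\lambda_j^*-O\lambda_j|^2=\tilde O(1/m).\tag{5}$$

Part (a) covers models fitted with too many factors, because $\Lambda$ may have zero columns.

*Proof:* Put $\tilde M=J\tilde H\tilde\Lambda^\top$ and $\tilde Z=\tilde M+\tilde E$. Centering only shifts columns, so $\tilde Z_j$ is ordered like $Z_j$. Let $\tilde{\mathcal U}$ be the column space of $J\tilde H$, which has dimension $k$ almost surely. By passing to subsequences, we may treat $d\le\sqrt m$ and $d>\sqrt m$ separately. All statements below hold with probability tending to one.

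*Step 1. If $d>\sqrt m$, the set $\mathcal G=\{j:\max_i|\tilde M_{ij}|\le L^{k+3}\}$ omits only $o(d)$ columns.*

Let $h_i$ be the rows of $H$, and let $N=\lceil L^{k+1}\rceil$. Consider a row $i$ and a set $S$ of $N$ other rows with $|h_{i'}-h_i|\le8$ for $i'\in S$. Call column $j$ *extreme* for $(i,S)$ if $Z_{ij}$ lies above all, or below all, of the $Z_{i'j}$ with $i'\in S$.

Given $H$, these events are independent over $j$. By a normal change of measure and the Cauchy–Schwarz inequality, each has probability at most
$$2\,\mathrm P\Big(E_{ij}+8b>\max_{i'\in S}E_{i'j}\Big)\le2e^{32b^2}N^{-1/2}.$$
Hoeffding's inequality shows that every pair $(i,S)$ has at most $KdN^{-1/2}$ extreme columns, except with probability $m^{N+1}e^{-2d/N}\to0$.

We next cover the rows by clusters. Let $\mathcal N$ be a maximal 1-separated subset of the centered ball of radius $\sqrt{2L}-2$ in $\mathbb R^k$, so that $|\mathcal N|\le KL^{k/2}$. The cluster of $v\in\mathcal N$ is $\{i:|h_i-v|\le4\}$. The clusters have three properties.

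- They cover all rows, since $\max_i|h_i|\le\sqrt{2L}+1$.
- The unit ball around each $v\in\mathcal N$ contains at least $2N$ of the $h_i$. This follows from Chernoff's bound, since the expected count is at least $ce^{\sqrt{2L}}$.
- They are linked by common rows. The graph joining points of $\mathcal N$ at distance at most 2 is connected, and adjacent clusters intersect by the previous property.

By Lemma 1, all but $o(d)$ columns satisfy $\max_i|\tilde E_{ij}|\le L^2$. Fix a cluster $I$, and call such a column *wide* if the range of $\tilde M_j$ on $I$ exceeds $8L^2$. Rescale each wide column affinely to a vector $f_j\in[0,1]^I$ with minimum 0 and maximum 1, preserving its order. These vectors lie in a space of dimension at most $k+1$. By a volume comparison, at most $17^{k+1}$ of them form a $1/8$-net for all of them in the supremum norm.

Let $f$ belong to this net. If $f\le1/2$ on at least $N$ rows, let $S$ consist of $N$ such rows and choose $i$ with $f(i)=1$. Every wide column with $f_j$ within $1/8$ of $f$ has $\tilde M_{ij}-\tilde M_{i'j}>2L^2$ for all $i'\in S$. Then $\tilde Z_{ij}>\tilde Z_{i'j}$, so the column is extreme for $(i,S)$. Otherwise $f\ge1/2$ on at least $N$ rows, and the same argument applies with $f(i)=0$.

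Summing over nets and clusters, at most $KL^{k/2}N^{-1/2}d=o(d)$ columns are wide for some cluster. Each remaining column has overall range at most $8L^2|\mathcal N|$ and sums to zero, so it belongs to $\mathcal G$.

*Step 2. The sampled factors are close to normal.*

Let $d>\sqrt m$ and $\Delta=\tilde M-JH\Lambda^\top$. Fix $j\in\mathcal G$, and let $\iota$ be a uniformly chosen row. By (2), we can couple $(JH\lambda_j)_\iota$ with $Y_0\sim\mathrm N(0,|\lambda_j|^2)$ at $L^2$ distance $\tilde O(m^{-1/2})$. The variable $\Theta=\Delta_{\iota j}$ is centered and bounded by $R=2L^{k+3}$. Lemma 3 gives
$$\sqrt m\,W_2\big(\nu_{\tilde M_j}*\mathrm N(0,1),\,\mathrm N(0,1+|\lambda_j|^2)\big)\le(1-c/R)|\Delta_j|+\tilde O(1).$$

Apply Lemma 2 to $\tilde M_j+E_j'$, conditionally on $(\tilde H,\tilde\Lambda)$, and apply (2) to $Z_j$. Since $\tilde Z_j$ and $Z_j$ are ordered alike,
$$|\tilde Z_j-Z_j|=\sqrt m\,W_2(\nu_{\tilde Z_j},\nu_{Z_j})\le(1-c/R)|\Delta_j|+|V_j|+\tilde O(1).\tag{6}$$

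On the other hand, $J(\tilde Z-Z)=\Delta+J(\tilde E-E)$. Restrict to the columns in $\mathcal G$ and take the inner product with $\Delta_{\mathcal G}$, which has rank at most $2k$. This yields
$$\|\Delta_{\mathcal G}\|\le\|(\tilde Z-Z)_{\mathcal G}\|+\sqrt{2k}\,\|\tilde E-E\|_{\rm op}.$$
The last norm is at most $\|E'\|_{\rm op}+\|E\|_{\rm op}+\|V\|=\tilde O(\sqrt{m+d})$. Insert (6) and recall that $R$ is of the order of a power of $L$. We obtain
$$\|\Delta_{\mathcal G}\|+\|(\tilde Z-Z)_{\mathcal G}\|=\tilde O(\sqrt{m+d}).\tag{7}$$

Under (C2), $\Lambda_{\mathcal G}^\top\Lambda_{\mathcal G}\succeq(c_0d/2)\mathbf I$. Every $u\in\mathcal U$ of length $\sqrt m$ then equals $JH\Lambda_{\mathcal G}^\top a$ with $|a|\le K/\sqrt d$. By (7), it lies within $\tilde O(\sqrt{1+m/d})=\tilde O(m^{1/4})$ of $\tilde M_{\mathcal G}a\in\tilde{\mathcal U}$. The two spaces have equal dimension, so their largest principal angle is $\tilde O(m^{-1/4})$. With (2), this gives
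$$w(\tilde{\mathcal U})=\tilde O(m^{1/4}).\tag{8}$$

If $d\le\sqrt m$, then $\|J\tilde H-JH'\|=\tilde O(m^{1/4})$ by Lemma 1. Comparing $\tilde{\mathcal U}$ with the column space of $JH'$ gives (8) again, now without (C2).

*Step 3. The correlations.*

Put $\tau_j=(1+|\lambda_j^*|^2)^{1/2}$, $y_j'=(\tilde M_j+E_j')/(\tau_j\sqrt m)$ and $y_j=\tilde Z_j/|\tilde Z_j|$. We have $\tilde M_j^\top\tilde M_l=m\lambda_j^{*\top}\lambda_l^*$, and $E'$ is independent of $\tilde M$. Hence
$$y_j'^\top y_l'=C^*_{jl}+\tilde O(m^{-1/2})\quad\text{for all }j,l,\text{ including }j=l.\tag{9}$$

For vectors $a\neq0$ and $a'$, we have $\big|a/|a|-a'\big|\le2|a-a'|+\big||a'|-1\big|$. Thus $|y_j-y_j'|\le(2|V_j|+\tilde O(1))/\sqrt m$. Lemma 4 now gives
$$|C^*_{jl}-C^c_{jl}|\le|y_j-x_j|^2+|y_l-x_l|^2+K\frac{|V_j|+|V_l|}{\sqrt m}+\tilde O(m^{-1/2}).\tag{10}$$

Suppose that (8) holds. Write $\tilde M_j=|\lambda_j^*|u_j$ with $u_j\in\tilde{\mathcal U}$ of length $\sqrt m$. Take an independent $\xi\sim\mathrm N_m(0,\mathbf I)$, and let $\xi^{(j)}$ be its rearrangement in the order of $u_j$. Then $|u_j-\xi^{(j)}|\le w(u_j)+w(\xi)=\tilde O(m^{1/4})$.

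The rearrangement is independent of $E_j'$, so $(|\lambda_j^*|\xi^{(j)}+E_j')/\tau_j$ is a permutation of a standard normal vector. It follows that $w(\tilde Z_j/\tau_j)\le|V_j|+\tilde O(m^{1/4})$. Since $\tilde Z_j$ and $x_j$ are ordered alike and $w(\sqrt m\,x_j)=\tilde O(1)$,
$$|y_j-x_j|\le2|V_j|/\sqrt m+\tilde O(m^{-1/4}).$$
Also $|y_j-x_j|\le2$, so $|y_j-x_j|^2\le K|V_j|/\sqrt m+\tilde O(m^{-1/2})$. Insert this in (10), square, and average over $j$ and $l$. Lemma 1 gives $\mathrm{err}(\mathbf C^*,\mathbf C^c)=\tilde O(m^{-1/2})$.

This proves the first claim of (b), and it proves (a) for $d\le\sqrt m$. For $d>\sqrt m$, (7) gives $\sum_{j\in\mathcal G}|y_j-x_j|^2=\tilde O(1+d/m)=o(d)$. Together with Step 1 and (10), this proves (a).

*Step 4. The loadings.*

Lemma 5 gives $\sum_j\min(1,|\lambda_j^*-O\lambda_j|^2)=\tilde O(d/m)$. If $d\le\sqrt m$, this sum is less than 1, and (5) follows.

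If $d>\sqrt m$, Lemma 4 and the angle bound of Step 2 show that $\tilde Z_j$ is at distance at least $c|\tilde Z_j|$ from $\tilde{\mathcal U}$. Since $\tilde M_j\in\tilde{\mathcal U}$, we get $|\tilde Z_j|\le K|\tilde E_j|$. Hence, for every $j$,
$$|\lambda_j^*|=|\tilde M_j|/\sqrt m\le K(1+|V_j|/\sqrt m).$$
There are $\tilde O(d/m)$ indices with $|\lambda_j^*-O\lambda_j|>1$. They contribute at most $\tilde O(d/m)+K\|V\|^2/m=\tilde O(d/m)$ to the sum in (5). □

The rate in (b) is optimal up to logarithms. Take the loadings $\Lambda$ and $\Lambda/s$ with $s=1+m^{-1/2}$, and choose normal marginals so that $X=Z$ in each case. The two models differ only in the variance of the $mk$ factor values, so their relative entropy is bounded uniformly in $d$. By (4) and Le Cam's two-point argument, no estimator has error $o_p(m^{-1/2})$ under both.

### 3.3 Quantification of the Error Caused by the Prior

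The rank likelihood depends on $(\tilde H,\tilde\Lambda)$ only through $\tilde M$. We exploit this invariance through a group move of the kind used in parameter expansion (Liu and Wu 1999). Put $\bar\psi=d^{-1}\sum_j\psi(\tilde\lambda_{j1})$.

**Lemma 6** Assume (C4), draw from the rank posterior, and fix a constant $K_1$. On the event $\min(\Gamma_{11},\bar\psi)\le K_1$,
$$\Gamma_{11}-1-\gamma(\bar\psi-1)=\tilde O\big((1+\gamma)m^{-1/2}\big).$$

*Proof:* For a symmetric $k\times k$ matrix $A$, the map $(J\tilde H,\tilde\Lambda)\mapsto(J\tilde He^{-tA},\tilde\Lambda e^{tA})$ preserves $\tilde M$. The posterior density of $(J\tilde H,\tilde\Lambda)$ is positive. The logarithm of its ratio under this map, including the Jacobian, is
$$Q_A(t)=(d-m+1)\,t\operatorname{tr}A-\frac m2\operatorname{tr}\big[(e^{-2tA}-\mathbf I)\Gamma\big]+\sum_{j,h}\log\frac{\pi((e^{tA}\tilde\lambda_j)_h)}{\pi(\tilde\lambda_{jh})}.$$
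A change of variables gives $\mathrm E\,e^{Q_A(t)}=1$. For deterministic $A$ and $t$, it follows that
$$\mathrm P\big(Q_A(t)>L\big)\le1/m.\tag{11}$$

Take $A=\mathrm{diag}(1,0,\dots,0)$. Then $Q_A'(0)=d-m+1+m\Gamma_{11}-d\bar\psi$. For $|t|\le1$, (C4) implies $1+\psi(e^tx)\le K(1+\psi(x))$, and hence $|Q_A''(t)|\le K(d+m\Gamma_{11}+d\bar\psi)$. Taylor's formula and (11) at $t=\pm(m+d)^{-1/2}$ give
$$|\Gamma_{11}-1-\gamma(\bar\psi-1)|\le Km^{-1/2}\big(L(1+\gamma)+\Gamma_{11}+\gamma\bar\psi\big).$$
On the stated event, one of $\Gamma_{11}$ and $\gamma\bar\psi$ is $O(1+\gamma)$. The inequality forces the other to be $O(1+\gamma)$ too, which proves the claim. □

**Theorem 2** Assume (C1), (C2) and (C4), and draw from the rank posterior.

(a) $\mathrm{err}(\tilde{\mathbf C},\mathbf C^c)=\tilde O\big(m^{-1/2}+\min(1,d/m)\big)$.

(b) Suppose that, for a constant $c_1>0$,
$$\Big|\frac1d\sum_j\psi(a^\top\lambda_j)-1\Big|\ge c_1\quad\text{for every unit vector }a\in\mathbb R^k.\tag{12}$$
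Then $\mathrm{err}(\tilde{\mathbf C},\mathbf C^c)\ge c\min(1,d/m)-\tilde O(m^{-1/2})$.

*Proof:* (a) The error is at most 2, so we may assume $d\le m/L^3$. Lemma 1 then gives $\Gamma\xrightarrow{p}\mathbf I$, and (5) gives $\|\tilde\Lambda\|^2\le Kd$. By (C4), $|\pi'(x)/\pi(x)|\le K(1+|x|)$. For fixed $A$ and $|t|\le1$, it follows that
$$Q_A(t)=mt\operatorname{tr}[A(\Gamma-\mathbf I)]+O(d|t|+mt^2).$$
Apply (11) with $t=\pm m^{-1/2}$ and with $A$ running over a basis of the symmetric matrices. This gives $\|\Gamma-\mathbf I\|\le K(\gamma+Lm^{-1/2})$. The claim follows from (1), (3) and Theorem 1.

(b) Let $\delta=\mathrm{err}(\tilde{\mathbf C},\mathbf C^c)$. It suffices to treat the event $\delta\le\delta_0$ for a small constant $\delta_0$. By Lemma 5, there are an orthogonal $O'$ and a set $\mathcal J$ omitting at most $K\delta^2d$ indices such that $\sum_{j\in\mathcal J}|\tilde\lambda_j-O'\lambda_j|^2\le K\delta^2d$. For small $\delta_0$, (C1) and (C2) then give $\sum_{j\in\mathcal J}\tilde\lambda_j\tilde\lambda_j^\top\succeq cd\,\mathbf I$. Moreover,
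$$(\Gamma^{1/2}-OO'^\top)\tilde\lambda_j=(\lambda_j^*-O\lambda_j)+OO'^\top(O'\lambda_j-\tilde\lambda_j).$$
Sum the squares over $\mathcal J$ and use (5). We find that $\Gamma^{1/2}$ is within $K\delta+\tilde O(m^{-1/2})$ of an orthogonal matrix. Therefore
$$\|\Gamma-\mathbf I\|\le K\delta+\tilde O(m^{-1/2}).\tag{13}$$

Let $a^\top$ be the first row of $O$. Since $\tilde\lambda_j=\Gamma^{-1/2}\lambda_j^*$, (5) and (13) give $d^{-1}\sum_j(\tilde\lambda_{j1}-a^\top\lambda_j)^2\le K\delta^2+\tilde O(1/m)$. Condition (C4) implies
$$|\psi(x)-\psi(y)|\le K(1+|x|+|y|)\,|x-y|.\tag{14}$$
Thus (12) yields $|\bar\psi-1|\ge c_1/2$ when $\delta_0$ is small. Lemma 6 gives $|\Gamma_{11}-1|\ge c_1\gamma/4-\tilde O(m^{-1/2})$. Comparing this with (13) proves (b). □

Every prior satisfying (C4) has true loadings for which (12) holds, since it is enough that $\psi(b)<1$. On the other hand, $\int\psi\,\pi=1$. This suggests that the effect is hidden in simulations whose true loadings are drawn from the prior, as in Section 4.1 of Murray et al. (2013).

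The lower bound also applies to the uniform distance in Theorem 1 of Xie, Li, and Sun (2015). Let $\tilde F$ combine $\tilde{\mathbf C}$ with the empirical marginals. At the medians, a bivariate Gaussian copula is an increasing affine function of the arcsine of its correlation. The empirical marginals equal $1/2+\tilde O(m^{-1/2})$ at the true medians, and copulas are Lipschitz. Hence $\|\tilde F-F^c\|_\infty\ge c\,\mathrm{err}(\tilde{\mathbf C},\mathbf C^c)-\tilde O(m^{-1/2})$.

With one factor we can locate the posterior and identify the source of the error.

**Theorem 3** Let $k=1$ and $b_0\le|\lambda_j|\le b$ for a constant $b_0>0$, and assume (C4). The equation
$$s^2-1=\gamma\Big(\frac1d\sum_j\psi(\lambda_j/s)-1\Big)\tag{15}$$
has a unique positive root $s_m$, and the following hold.

(a) Under the rank posterior, $\min_\pm\|\tilde\Lambda\pm\Lambda/s_m\|/\sqrt d=\tilde O(m^{-1/2})$. Hence $\mathrm{err}(\tilde{\mathbf C},\mathbf C(\Lambda/s_m))=\tilde O(m^{-1/2})$.

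(b) $\mathrm{err}(\mathbf C(\Lambda/s_m),\mathbf C^c)\asymp\min(1,d/m)\,\big|d^{-1}\sum_j\psi(\lambda_j)-1\big|$.

(c) Under the known-marginal posterior with the same prior, $\mathrm{err}(\tilde{\mathbf C},\mathbf C^c)=\tilde O(m^{-1/2})$.

*Proof:* Let $f(s)$ be the left side of (15) minus the right side. This function is strictly increasing. We have $\psi(\infty)>1$, since otherwise $x\pi(x)$ would be nondecreasing and $\pi$ would not be integrable.

Choose constants $0<s_-<1<s_+$ with $\psi(b_0/s_-)>1>\psi(b/s_+)$. Then $f(s_-)<0<f(s_+)$, so the root exists and is unique. On $I=[s_-/2,2s_+]$ we have $f'\asymp1+\gamma$. Thus $|s_m-1|\asymp|f(1)|/(1+\gamma)$, and (4) proves (b).

For (a), define $f^*$ like $f$, with $\lambda_j^*$ in place of $\lambda_j$. It is increasing on $(0,\infty)$. By (5) and (14), $\sup_I|f^*-f|=\tilde O(\gamma m^{-1/2})$.

Put $\tilde s=\Gamma^{1/2}$, so that $\tilde\lambda_j=\lambda_j^*/\tilde s$. Either $\Gamma\le1$, or $\bar\psi\le d^{-1}\sum_j\psi(\lambda_j^*)\le K$. In both cases Lemma 6 gives $f^*(\tilde s)=\tilde O((1+\gamma)m^{-1/2})$. For a large constant $K$, this value lies between the values of $f^*$ at $s_m\pm L^Km^{-1/2}$, because $f'\asymp1+\gamma$ on $I$. Monotonicity gives $\tilde s-s_m=\tilde O(m^{-1/2})$. Now (5) and (3) prove (a).

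For (c), Theorem 1 still applies, and in addition
$$\tilde M_j+J\tilde E_j=(1+\tilde\lambda_j^2)^{1/2}Jz_j.$$
By Lemma 1 and (5), some index $j$ has $|V_j|=\tilde O(1)$ and $b_0/2\le|\lambda_j^*|\le2b$. For this index, (9) shows that the left side has length $\tau_j\sqrt m+\tilde O(1)$. Also $|Jz_j|=\sqrt m+\tilde O(1)$. Hence $\tilde\lambda_j^2=\lambda_j^{*2}+\tilde O(m^{-1/2})$, and $\Gamma=\lambda_j^{*2}/\tilde\lambda_j^2=1+\tilde O(m^{-1/2})$. Equation (3) and Theorem 1 complete the proof. □

## 4 STUDY OF THE LOGISTICS EXAMPLE

In the example of Xie, Li, and Sun (2015), $d$ is even and the marginals have a common exponential distribution. All off-diagonal copula correlations equal $\rho$, which is 0.6 in their experiments. The prior is GDP(3,1), and we fit one factor. Since $d$ grows, we use the cost per site,
$$Y=\frac2d\sum_{j\le d/2}X_jX_{j+d/2},$$
where $(X_1,\dots,X_d)$ now denotes one input vector. Its true mean, $\mu(\rho)$, does not depend on $d$.

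Their procedure takes $B$ posterior draws and runs $n$ replications at each, using the empirical marginals. From each sample mean $\bar Y$ and sample variance $S^2$, it generates a value from $\mathrm N(\bar Y,S^2/n)$. The endpoints of the CrI are two order statistics of these $B$ values.

**Theorem 4** Fix $B$ and $\rho\in(0,1)$, and let $n\ge m$. Put $\rho_m=t^2/(1+t^2)$, where $t>0$ solves
$$\frac{\rho}{(1-\rho)t^2}-1=\frac dm\cdot\frac{3t-1}{1+t}.\tag{16}$$

(a) Both endpoints of the CrI equal $\mu(\rho_m)+\tilde O(m^{-1/2})$. If $d/m\to\infty$, then $\rho_m\to1/10$.

(b) Let $\rho\ne1/10$. The CrI shrinks to $\mu(\rho)$ in probability if and only if $d/m\to0$. If $d\ge m^{1/2+\epsilon}$ for a fixed $\epsilon>0$, its distance from $\mu(\rho)$ has exact order $\min(1,d/m)$ with probability tending to one.

(c) If $\mathbf C^*$ replaces $\tilde{\mathbf C}$, both endpoints equal $\mu(\rho)+\tilde O(m^{-1/2})$.

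*Proof:* Here $\lambda_j=\sqrt{\rho/(1-\rho)}$, and (16) is (15) with $t=\lambda_j/s$. The root $t$ stays in a compact subset of $(0,\infty)$, so $t\to1/3$ when $d/m\to\infty$.

Let $q=(F_1^c)^{-1}\circ\Phi$, which satisfies $0<q'(x)\le K(1+|x|)$. If $a_i$ are its normalized Hermite coefficients, then $\mu(\rho)=\sum_ia_i^2\rho^i$, with $a_1>0$ and $\sum_iia_i^2<\infty$. This series gives the mean product of a pair at any correlation in $[-1,1]$. It is Lipschitz there, and its derivative is at least $a_1^2$ on $[0,1]$.

The $j$th empirical marginal is the image of $\nu_{z_j}$ under $q$, and $\max_{i,j}|z_{ij}|\le K\sqrt L$ with probability tending to one. Couple $\nu_{z_j}$ optimally with a standard normal variable, and split according to whether that variable exceeds $L$ in absolute value. By (2) and the bound on $q'$, each empirical marginal is within $\tilde O(m^{-1/2})$ of $F_1^c$ in $W_2$.

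By the Cauchy–Schwarz inequality and Theorem 3(a), the mean response at a draw is therefore
$$\frac2d\sum_{j\le d/2}\mu(\tilde C_{j,j+d/2})+\tilde O(m^{-1/2})=\mu(\rho_m)+\tilde O(m^{-1/2}).$$
All simulated outputs lie in $[0,KL^2]$. By Chebyshev's inequality, the simulation and the final normal draw add only $\tilde O(n^{-1/2})$. Since $B$ is fixed, (a) follows.

We have $\psi(\lambda_j)=1$ only when $\rho=1/10$. Otherwise Theorem 3(b) gives $|\mu(\rho_m)-\mu(\rho)|\asymp\min(1,d/m)$, which proves (b). Part (c) follows like (a), with (5) in place of Theorem 3(a). □

Table 1 evaluates (16). Its entries are roots of that equation, not simulation results.

Table 1: The correlation $\rho_m$ on which the posterior concentrates when $\rho=0.6$.

| $d/m$ | 0.06 | 0.3 | 1 | 3 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\rho_m$ | 0.584 | 0.532 | 0.443 | 0.335 | 0.228 | 0.100 |

The first three ratios occur in the experiments of Xie, Li, and Sun. Their reported error for the factor model is larger at $d=30$ than at $d=10$ for every $m$. This agrees in direction with Theorem 3, although their samples are too small to test an asymptotic statement.

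## 5 CONCLUSION

For continuous marginals, a fixed and correct number of pervasive factors, bounded loadings and at most polynomial dimension, the ranks determine the posterior loadings up to one small matrix. A regular i.i.d. prior that satisfies the mismatch condition (12) distorts this matrix. The parametric rate is then lost near $d=\sqrt m$. In the logistics example with $\rho\ne0.1$, the CrI for the cost per site shrinks to the true mean exactly when $d=o(m)$. The rescaling (1) removes this error without changing the prior or the sampler.

We have not optimized the logarithmic factors, and the results do not cover tied data or the mixing of the Gibbs sampler. The rescaled CrI still ignores uncertainty in the marginals, so we do not claim that it has nominal coverage.

## REFERENCES

Barron, A. R. 1998. "Information-Theoretic Characterization of Bayes Performance and the Choice of Priors in Parametric and Nonparametric Problems". In *Bayesian Statistics 6*, 27–52. Oxford University Press.

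Barthe, F., and A. V. Kolesnikov. 2008. "Mass Transport and Variants of the Logarithmic Sobolev Inequality". *Journal of Geometric Analysis* 18:921–979.

Feldman, J., and Y. Gu. 2026. "Identifiable Bayesian Deep Generative Copulas with Unknown Layer Widths for Data with Arbitrary Marginal Distributions". arXiv:2605.27523.

Gebelein, H. 1941. "Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung". *Zeitschrift für Angewandte Mathematik und Mechanik* 21:364–379.

Ghosh, J., and D. B. Dunson. 2009. "Default Prior Distributions and Efficient Posterior Computation in Bayesian Factor Analysis". *Journal of Computational and Graphical Statistics* 18:306–320.

Hoff, P. D. 2007. "Extending the Rank Likelihood for Semiparametric Copula Estimation". *The Annals of Applied Statistics* 1:265–283.

Hoff, P. D., and S. Basu. 2026. "Extended Rank Regression for All Ordinal Data". arXiv:2607.25006.

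Hoff, P. D., X. Niu, and J. A. Wellner. 2014. "Information Bounds for Gaussian Copulas". *Bernoulli* 20:604–622.

Klaassen, C. A. J., and J. A. Wellner. 1997. "Efficient Estimation in the Bivariate Normal Copula Model: Normal Margins Are Least Favourable". *Bernoulli* 3:55–77.

Liu, H., F. Han, M. Yuan, J. Lafferty, and L. Wasserman. 2012. "High-Dimensional Semiparametric Gaussian Copula Graphical Models". *The Annals of Statistics* 40:2293–2326.

Liu, J. S., and Y. N. Wu. 1999. "Parameter Expansion for Data Augmentation". *Journal of the American Statistical Association* 94:1264–1274.

Ma, Y., and J. S. Liu. 2022. "On Posterior Consistency of Bayesian Factor Models in High Dimensions". *Bayesian Analysis* 17:901–929.

Murray, J. S., D. B. Dunson, L. Carin, and J. E. Lucas. 2013. "Bayesian Gaussian Copula Factor Models for Mixed Data". *Journal of the American Statistical Association* 108:656–665.

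Peyre, R. 2018. "Comparison between $W_2$ Distance and $\dot H^{-1}$ Norm, and Localization of Wasserstein Distance". *ESAIM: Control, Optimisation and Calculus of Variations* 24:1489–1501.

Segers, J., R. van den Akker, and B. J. M. Werker. 2014. "Semiparametric Gaussian Copula Models: Geometry and Efficient Rank-Based Estimation". *The Annals of Statistics* 42:1911–1940.

Talagrand, M. 1996. "Transportation Cost for Gaussian and Other Product Measures". *Geometric and Functional Analysis* 6:587–600.

Tu, S., R. Boczar, M. Simchowitz, M. Soltanolkotabi, and B. Recht. 2016. "Low-Rank Solutions of Linear Matrix Equations via Procrustes Flow". In *Proceedings of the 33rd International Conference on Machine Learning*. Full version arXiv:1507.03566.

Wegkamp, M., and Y. Zhao. 2016. "Adaptive Estimation of the Copula Correlation Matrix for Semiparametric Elliptical Copulas". *Bernoulli* 22:1184–1226.

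Xie, W., C. Li, and H. Sun. 2015. "Quantifying Statistical Uncertainty for Dependent Input Models with Factor Structure". In *Proceedings of the 2015 Winter Simulation Conference*. IEEE.
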